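\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sign Changes of Low-Pass Graph Filters along Polynomial Graph Families: A Quartic Bound and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-pass graph filters are often applied along a family of graphs whose parameter is chosen by validation. Even for affine families, the filter output can be an algebraic function of degree exponential in the number $k$ of retained frequencies, so elimination allows a predicted label to change exponentially often. We prove a polynomial bound. If the shift operator is a real symmetric $n\times n$ matrix polynomial of degree $m$ in one parameter, then every linear functional of the low-pass projector changes sign at most $mn^4$ times. This holds for every $k$, with no assumption on spectral gaps or margins. Laplacians with positive affine weights attain $\Omega(n^2)$ sign changes for every $2\le k\le n-1$. In exact real arithmetic with an eigenvalue oracle, all sign changes on a grid of $2^B$ cells can be found in time polynomial in $n$, $m$ and $B$. We give two applications. First, a polynomial bound persists under diagonal normalization of the shift operator. Second, for dot product graphs and filters with $M$ taps, $O(M\varepsilon^{-2}\log n)$ random validation labels suffice to select an $\varepsilon$-optimal threshold with high probability.
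\end{abstract}

\section{Introduction}

In graph signal processing, the eigenvectors of a shift operator $S$ play the role of Fourier modes \cite{ortega}. A low-pass filter keeps the $k$ modes of lowest frequency and discards the others. Applied to a partially labeled graph, it gives a classifier: each vertex receives the sign of the filtered signal \cite{sandryhaila}.

The graph is frequently a design choice as well. Savostianov, Schaub and Stamm \cite{source} study parametric families $S(t)$ and interpolate their low-pass filters on the Grassmann manifold. They use this to search a family of thresholded dot product graphs for the topology that classifies best, retaining about a tenth of the spectrum. In their experiments, validation finds a nearly optimal threshold. Since the validation loss is not smooth, they propose derivative-free heuristics for the search. Both the reliability of validation and the cost of an exact search depend on a quantity that an interpolation error bound does not control: the number of times a predicted label can change along the family.

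There are reasons to expect this number to be exponential. The filter output is a sum over $k$ of the $n$ eigenvalue branches, and eliminating the branches produces a polynomial with one factor for each of the $\binom nk$ subsets. Other one-parameter paths in learning, such as those of the Lasso and of support vector machines, do have exponential complexity \cite{mairal,gaertner}.

We show that for symmetric matrix polynomials of degree $m$, a linear functional of the low-pass projector has at most $mn^4$ sign changes (Theorem~\ref{thm:main}). The bound is independent of $k$, of the spectral gaps and of the size of the coefficients. The idea is to collect the contributions of \emph{all} branches into one curve. This curve has high algebraic degree, but the eigenprojectors carry its osculating spaces to rational curves of low degree without decreasing their length. We complement the bound with a quadratic lower bound for graph Laplacians (Theorem~\ref{thm:lower}). We also give an exact search procedure, which takes polynomial time in real arithmetic with an eigenvalue oracle (Theorem~\ref{thm:alg}).

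The proof uses two classical ideas: counting zeros through Wronskians \cite{voorhoeve,koiran}, and bounding hyperplane sections of a curve by its integral curvatures \cite{novikov}. Wronskians give polynomial bounds for sums of radicals \cite{koiran,radicals}, where they factor explicitly. Eigenvalue branches have no such factorization in general. Sums of branches are the zero-dimensional analogues of Abelian integrals \cite{gavrilov}, and a polynomial bound for the zeros of Abelian integrals, also based on Wronskians, has recently appeared \cite{abelian}. Its methods may well yield some polynomial bound in our setting too. We do not use them. Our argument relies on the symmetry of $S$, stays on the real line, and provides both the explicit quartic bound and the algorithm.

We then apply the bound to the two constructions of \cite{source}. The first application covers normalized Laplacians and cosine-corrected adjacency matrices with polynomial data. The second gives a guarantee for validation on piecewise polynomial families, and shows that tuning the parameter has pseudo-dimension $\Theta(\log n)$ for fixed taps and families of polynomial size. Logarithmic pseudo-dimension was known for unweighted threshold graphs \cite{balcan} and for several label propagation methods \cite{du}. General algebraic losses are treated by quantifier elimination \cite{le,nguyen}. Those bounds grow polynomially with the number of eliminated variables, which here grows with $k$.

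\subsection*{Outline}
Section~\ref{sec:filters} fixes the notation for graph families and filters. Section~\ref{sec:signs} proves the upper and lower bounds and presents the search procedure. Sections~\ref{sec:norm} and \ref{sec:dpg} treat (i) normalized shift operators and (ii) parameter selection for dot product graphs. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Graph Filters}
\label{sec:filters}

\subsection{Graph families and matrix representations}
A \emph{polynomial family} of size $n\ge2$ and degree $m\ge1$ is a real symmetric $n\times n$ matrix $S(t)$, $t\in\R$, whose entries are polynomials of degree at most $m$. Examples are the Laplacian and the adjacency matrix of an undirected graph with polynomial edge weights. We denote the ordered eigenvalues by $\lambda_1(t)\le\dots\le\lambda_n(t)$.

By Rellich's theorem \cite{rellich}, every real analytic symmetric family on $\R$ can be written as
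\[
S(t)=\sum_{i=1}^s\rho_i(t)P_i(t).
\]
Here the \emph{branches} $\rho_i$ are pairwise distinct real analytic functions. The $P_i$ are real analytic, mutually orthogonal projectors of constant ranks $n_i\ge1$ that sum to $I$. A \emph{crossing} is a real $t$ at which two branches take the same value.

\subsection{Filters}

\begin{definition}[Low-pass filter]
The \emph{low-pass projector} $\Pi_k(t)$ is the orthogonal projector onto the span of the eigenvectors of $S(t)$ with eigenvalue at most $\lambda_k(t)$. The low-pass filter with taps $h\in\R^M$ is
\[
H(t)=\Pi_k(t)\,h(S(t)),\qquad h(\lambda)=\sum_{l=0}^{M-1}h_l\lambda^l .
\]
\end{definition}

If $\lambda_k(t)<\lambda_{k+1}(t)$, this is the filter of \cite{source}. Otherwise we keep the whole eigenspace at the cutoff. The upper bound uses only the following property of $\Pi_k$.

\begin{definition}[Spectral selection]
A \emph{spectral selection} is a matrix function $\Pi(t)$ that, on each interval of the complement of the crossings, is the sum of a fixed subset of the $P_i(t)$. A \emph{statistic} of $\Pi$ of order $q\ge1$ and degree $\mu$ is a function $\Phi(t,\Pi(t))$, where $\Phi$ is a real polynomial of degree at most $\mu$ in $t$ and of total degree at most $q$ in the matrix entries.
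\end{definition}

The output of the filter at vertex $a$ for a signal $x$ is
\begin{equation}\label{eq:output}
e_a^\top H(t)x=\tr\big(C(t)\Pi_k(t)\big),\quad C=h(S)\,xe_a^\top .
\end{equation}
It has order $1$ and degree $\mu=m(M-1)$.

\section{Sign changes along a graph family}
\label{sec:signs}

\subsection{Breakpoints of a filter}
We let $\sign$ take the values $-1$, $0$ and $1$. A function $f$ has \emph{at most $N$ breakpoints} if there is a set of at most $N$ points such that $\sign f$ is constant on each interval of its complement.

\begin{problem}
Given a polynomial family, bound the number of breakpoints of \eqref{eq:output}, and locate them.
\end{problem}

\begin{remark}[Algebraic degree]
Let $S(t)$ be the direct sum of the blocks $\left(\begin{smallmatrix}t-i&1\\1&i-t\end{smallmatrix}\right)$ for $i=1,\dots,k$. Then $\tr(S\Pi_k)=-\sum_i\sqrt{(t-i)^2+1}$ has degree $2^k$ over $\R(t)$. The exponential degree is therefore present even when the gap is large.
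\end{remark}

We first bound the zeros of linear functionals of a curve by the lengths of its osculating spaces. We then estimate these lengths for the curve associated with a filter, and combine the two statements.

\subsection{Zeros and osculating spaces}
Let $Y:\R\to\R^s$ be real analytic, and let $r\ge1$ be the dimension of the span of its values. Put $F_0=1$ and
\[
F_j=Y\wedge Y'\wedge\dots\wedge Y^{(j-1)} .
\]
Linearly independent analytic functions have a nonzero Wronskian. Hence $F_j\not\equiv0$ for $j\le r$, while $F_{r+1}\equiv0$. Exterior powers carry their Euclidean norms. Off the zeros of $F_j$ we define the speed
\[
\sigma_j=\big|(F_j/|F_j|)'\big|,\qquad 1\le j\le r .
\]

At such a point, let $b_1,\dots,b_j$ be the Gram--Schmidt orthonormalization of $Y,\dots,Y^{(j-1)}$, so that $F_j/|F_j|=b_1\wedge\dots\wedge b_j$. Since $F_j'=F_{j-1}\wedge Y^{(j)}$, we have
\begin{equation}\label{eq:speed}
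\begin{gathered}
(F_j/|F_j|)'=\sigma_j\,b_1\wedge\dots\wedge b_{j-1}\wedge b_{j+1},\\
\sigma_j=|F_{j-1}|\,|F_{j+1}|/|F_j|^2 .
\end{gathered}
\end{equation}
Here $b_{j+1}$ is the next Gram--Schmidt vector, which exists when $\sigma_j\ne0$. We write $z_I(\cdot)$ for the number of distinct zeros in $I$, and $z=z_\R$.

The next lemma is a variant of the theorem of Novikov and Yakovenko \cite{novikov}. The first step of its proof is the Wronskian inequality of \cite{voorhoeve} and \cite[Theorem~9]{koiran}.

\begin{lemma}[Random Wronskians]\label{lem:rolle}
Suppose that $z(F_j)+\frac1\pi\int_\R\sigma_j\le d_j<\infty$ for $1\le j\le r$, and put $d_0=0$. Let $I_1,\dots,I_p$ be disjoint open intervals, and let $f_l=\langle c_l,Y\rangle\not\equiv0$ with $c_l\in\R^s$. Then
\[
\sum_{l=1}^p z_{I_l}(f_l)\le p(r-1)+\sum_{j=1}^r(d_{j-1}+d_j).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: an arbitrary basis.} Let $g_1,\dots,g_r$ be a basis of the space of functions $\langle c,Y\rangle$, and let $f\not\equiv0$ belong to that space. With $W$ denoting the Wronskian, put
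\[
W_j=W(g_1,\dots,g_j),\qquad u_j=W(g_1,\dots,g_j,f).
\]
Thus $W_0=1$, $u_0=f$ and $u_r\equiv0$. Jacobi's identity for Wronskians reads
\begin{equation}\label{eq:jacobi}
W_ju_{j-1}'-W_j'u_{j-1}=W_{j-1}u_j .
\end{equation}
Let $j_*$ be the first index with $u_{j_*}\equiv0$. By \eqref{eq:jacobi}, $u_{j_*-1}$ is a nonzero constant multiple of $W_{j_*}$.

Now let $1\le j<j_*$. The zeros of $W_j$ cut an open interval $I$ into $z_I(W_j)+1$ parts. On each part, Rolle's theorem for $u_{j-1}/W_j$ shows that $u_{j-1}$ has at most one more zero than $W_{j-1}u_j$. If $u_{j-1}$ vanishes at a cut point, then so does $W_{j-1}u_j$, by \eqref{eq:jacobi}. Therefore
\begin{equation}\label{eq:rolle}
z_I(u_{j-1})\le z_I(u_j)+z_I(W_{j-1})+z_I(W_j)+1 .
\end{equation}
We sum over $j$ and then over the intervals, using the same basis for every $f_l$. This gives
\begin{equation}\label{eq:sum}
\sum_l z_{I_l}(f_l)\le p(r-1)+\sum_{j=1}^r\big(z(W_{j-1})+z(W_j)\big).
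\end{equation}

\emph{Step 2: a random basis.} Take $g_a=\langle\xi_a,Y\rangle$ with independent standard Gaussian vectors $\xi_a\in\R^s$. This is a basis almost surely, and $W_j=\langle\xi_1\wedge\dots\wedge\xi_j,F_j\rangle$. On the set $O=\{F_j\ne0\}$ put $w=W_j/|F_j|$.

Fix $t\in O$ with $\sigma_j(t)\neq0$, and let $\Xi$ be the matrix with rows $\xi_1^\top,\dots,\xi_j^\top$. The vectors $\Xi b_1,\dots,\Xi b_{j+1}$ are independent standard Gaussians in $\R^j$. Condition on the first $j-1$ of them, and let $v>0$ be the volume they span, with $v=1$ if $j=1$. By \eqref{eq:speed}, the pair $(w,w')$ is then distributed as $(v\zeta_1,\sigma_jv\zeta_2)$, where $\zeta_1,\zeta_2$ are independent standard normal variables. Hence, for $\eta>0$,
\[
\mathbb E\big[1_{\{|w|<\eta\}}|w'|\big]
\le\frac{2\eta}{v\sqrt{2\pi}}\;\sigma_jv\sqrt{\frac2\pi}
=\frac{2\eta\,\sigma_j}{\pi}.
\]
The bound also holds if $\sigma_j(t)=0$, since then $w'(t)=0$.

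Each isolated zero of $w$ contributes at least $2\eta$ to $\int_O1_{\{|w|<\eta\}}|w'|$ once $\eta$ is small. Fatou's lemma therefore gives $\mathbb E\,z_O(w)\le\frac1\pi\int\sigma_j$, and so $\mathbb E\,z(W_j)\le d_j$. Taking expectations in \eqref{eq:sum} completes the proof.
\end{IEEEproof}

\subsection{The osculating spaces of a filter}
Let $S$ be a polynomial family. Let $C(t)$ be any real $n\times n$ matrix polynomial of degree at most $\mu$. We use the curve
\begin{equation}\label{eq:curve}
Y(t)=\Big(n_i^{-1/2}\tr\big(C(t)P_i(t)\big)\Big)_{i=1}^s .
\end{equation}
Between crossings, $\tr(C\Pi)=\langle c,Y\rangle$, where $c_i=\sqrt{n_i}$ for the selected branches and $c_i=0$ for the others.

Let $\Psi$ be the weighted Vandermonde matrix with entries $\Psi_{ia}=\sqrt{n_i}\,\rho_i^a$ for $0\le a<s$. Define
\[
G=\Psi^\top\Psi,\qquad K=\Psi^\top\Psi',\qquad\gamma=\Psi^\top Y .
\]
All three are polynomial in $t$, because
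\[
G_{ab}=\tr S^{a+b},\quad K_{ab}=\tfrac b{a+b}G_{ab}',\quad\gamma_a=\tr(CS^a),
\]
with $K_{00}=0$. Since $\rho_i=O(|t|^m)$ at infinity, the polynomial
\[
\Delta=\det G=\prod_in_i\prod_{i<l}(\rho_i-\rho_l)^2
\]
has degree at most $mn(n-1)$. Its real zeros are the crossings, and each is at least double. Thus there are at most $mn(n-1)/2$ crossings.

\begin{lemma}[Length of the osculating spaces]\label{lem:length}
If the curve \eqref{eq:curve} is not identically zero, then for $1\le j\le r$,
\[
z(F_j)+\frac1\pi\int_\R\sigma_j\le j\beta,\qquad\beta=mn(n-1)+\mu .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: denominators.} Off the crossings, put $\Theta=\Psi^{-1}$ and $\alpha_l=\Theta Y^{(l)}$. We claim that every $j\times j$ minor of $[\alpha_0,\dots,\alpha_{j-1}]$ is a polynomial divided by $\Delta^j$.

Differentiating $\Psi\Theta=I$ and multiplying by $\Psi^\top$ gives $G\Theta'+K\Theta=0$. Let $X_p=\Theta^{(p)}\Theta^\top$, so that $GX_0=I$. For $p\ge1$, differentiate $G\Theta'+K\Theta=0$ exactly $p-1$ times and multiply by $\Theta^\top$ on the right. The result has the form
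\[
GX_p+\sum_{p'<p}G_{p,p'}X_{p'}=0
\]
with polynomial matrices $G_{p,p'}$. Hence the block column with entries $X_0,\dots,X_{j-1}$ equals $\mathcal G^{-1}E$, where $E=[I,0,\dots,0]^\top$. The matrix $\mathcal G$ is polynomial and block lower triangular, with $j$ diagonal blocks equal to $G$. In particular, $\det\mathcal G=\Delta^j$.

From $Y^\top=\gamma^\top\Theta$ and the Leibniz rule,
\[
\alpha_l^\top=\sum_{p\le l}\binom lp\big(\gamma^{(l-p)}\big)^\top X_p .
\]
So $[\alpha_0,\dots,\alpha_{j-1}]^\top=\mathcal Z\,\mathcal G^{-1}E$ with $\mathcal Z$ polynomial. Every minor of $\mathcal G^{-1}$ is, up to sign, a minor of $\mathcal G$ divided by $\det\mathcal G$. The claim follows from the Cauchy--Binet formula.

\emph{Step 2: a polynomial curve.} Define $J(t):\R^s\to\R^{n\times n}$ by
\[
J(t)y=\sum_iy_i\,n_i^{-1/2}P_i(t).
\]
This is an isometry for the Frobenius norm, and $J\Psi\alpha=\sum_a\alpha_aS^a$ for every $\alpha\in\R^s$. Let $\widehat J$ be its $j$-th exterior power, and put $R_j=\Delta^j\widehat JF_j$.

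The vector $\widehat JF_j=J\Psi\alpha_0\wedge\dots\wedge J\Psi\alpha_{j-1}$ is a linear combination of the polynomial vectors $S^{a_1}\wedge\dots\wedge S^{a_j}$. Its coefficients are the minors of Step~1. Hence $R_j$ is a polynomial vector off the crossings, and by continuity on all of $\R$.

Each coordinate of $Y$ is an algebraic function of size $O(|t|^\mu)$ at infinity. Its Puiseux expansions at $\pm\infty$ show that all its derivatives are $O(|t|^\mu)$ as well. Since $|R_j|=\Delta^j|F_j|$, we obtain $\deg R_j\le j\beta$.

\emph{Step 3: comparison of lengths.} Differentiating $P_l^2=P_l$ gives $P_l'=P_lP_l'+P_l'P_l$. Thus $\tr(P_iP_l')=2\delta_{il}\tr(P_lP_l')$, which forces $\tr(P_iP_l')=0$ for all $i,l$. In other words, $J^\top J'=0$, and
\[
J(t_0)^\top J(t)=I+O\big((t-t_0)^2\big).
\]
Taking exterior powers gives $\widehat J^{\,\top}\widehat J\,'=0$. For $u=F_j/|F_j|$ it follows that
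\[
|(\widehat Ju)'|^2=|u'|^2+|\widehat J\,'u|^2\ge\sigma_j^2 .
\]
Off a finite set, $\widehat Ju=R_j/|R_j|$.

Let $\widetilde R_j$ be $R_j$ divided by the greatest common divisor of its entries. Every real zero of $F_j$ is a zero of that divisor, so $\deg\widetilde R_j\le j\beta-z(F_j)$. Crofton's formula states that the length of a curve on a unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. For $\widetilde R_j/|\widetilde R_j|$, this number is almost surely at most $\deg\widetilde R_j$. Therefore $\int\sigma_j\le\pi(j\beta-z(F_j))$.
\end{IEEEproof}

\subsection{Upper bound}

\begin{theorem}[Number of breakpoints]\label{thm:main}
Let $S$ be a polynomial family of size $n$ and degree $m$, and let $\Pi$ be a spectral selection, for instance $\Pi_k$.
\begin{enumerate}
\item If $C$ is a matrix polynomial of degree at most $\mu$, then the number of breakpoints of $\tr(C\Pi)$ on $\R$ is at most
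\[
mn^4+\mu n^2 .
\]
\item A statistic of order $q$ and degree $\mu$ has at most $m(n+1)^{4q}+\mu(n+1)^{2q}$ breakpoints.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first part, declare all $\chi\le mn(n-1)/2$ crossings to be breakpoints. On each of the remaining $\chi+1$ intervals, the function equals $\langle c,Y\rangle$ with $c$ constant. Intervals on which it vanishes identically need no further breakpoints. On the others, Lemmas~\ref{lem:rolle} and \ref{lem:length} give at most $(\chi+1)(r-1)+r^2\beta$ zeros in total. Since $r\le n$, the number of breakpoints is at most
\[
\chi n+n-1+mn^3(n-1)+\mu n^2\le mn^4+\mu n^2 .
\]

For the second part, let $\widehat S=S\oplus\omega$, where the constant $\omega$ is not a branch of $S$. Then $\Pi\oplus1$ is a spectral selection of $\widehat S$. Consider the family
\[
T=\sum_{a=1}^q\theta_a\,I^{\otimes(a-1)}\otimes\widehat S\otimes I^{\otimes(q-a)}
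\]
of size $(n+1)^q$ and degree $m$. Fix a point $t_0$ that is not a crossing of $\widehat S$, and denote the branches of $\widehat S$ by $\widehat\rho_i$. Take $\theta_a=\theta^a$, where $\theta-1$ exceeds the ratio of the largest to the smallest distance between the values $\widehat\rho_i(t_0)$.

The functions $\sum_a\theta_a\widehat\rho_{i_a}$ then take distinct values at $t_0$ for distinct multi-indices. So they are the branches of $T$, and their projectors are the tensor products of those of $\widehat S$. Every crossing of $\widehat S$ is a crossing of $T$. Hence $(\Pi\oplus1)^{\otimes q}$ is a spectral selection of $T$. Its entries include all monomials of degree at most $q$ in the entries of $\Pi$, and the first part applies.
\end{IEEEproof}

\begin{remark}[Spectral embeddings]
In the spectral embedding, the squared distance between vertices $a$ and $b$ is $(e_a-e_b)^\top\Pi_k(e_a-e_b)$. By Theorem~\ref{thm:main}, the pairwise distances take only $O(mn^8)$ different orderings along the family. The same bound holds for the number of outputs of any deterministic rule that only compares these distances, such as single or complete linkage.
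\end{remark}

\subsection{Lower bound}
We next show that a low-pass filter can follow an arbitrary sign pattern of quadratic length. The construction needs a pencil whose lowest eigenvector satisfies no homogeneous quadratic equation. The underlying independence of the entries of the adjugate is classical for determinantal curves \cite{dixon}, and we include a direct proof.

\begin{lemma}\label{lem:span}
For every $p\ge1$ there is a symmetric pencil $A(t)=A_0+tA_1$ of size $p$ with the following properties. Its lowest eigenvalue is simple near $t=0$, with analytic unit eigenvector $v(t)$. For every sufficiently small $\tau>0$, the matrices $v(t)v(t)^\top$, $t\in[0,\tau]$, span all symmetric $p\times p$ matrices.
\end{lemma}

\begin{IEEEproof}
Consider two conditions on $(A_0,A_1)$:
\begin{enumerate}
\item[(a)] $\det(\lambda I-A(t))$ is irreducible in $\mathbb C[t,\lambda]$;
\item[(b)] the entries of $\adj(\lambda I-A(t))$ on and above the diagonal are linearly independent polynomials.
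\end{enumerate}

Condition (a) is open, because the reducible forms of a given degree make up a closed subset of projective space. It holds for $A(t)=\diag(1,\dots,p)+t\one\one^\top$. Indeed, the determinant is then $Q(\lambda)-tQ'(\lambda)$ with $Q=\prod_i(\lambda-i)$, which is linear in $t$ with coprime coefficients.

Condition (b) is Zariski open, so it holds on a dense set if it holds once. Take $A(t)=\diag(it+i^2)_{i=1}^p+\eta(\one\one^\top-I)$, and write $\ell_i=\lambda-it-i^2$. As $\eta\to0$, the diagonal entries of the adjugate tend to $\prod_{a\ne i}\ell_a$. The off-diagonal entries, divided by $\eta$, tend to $\prod_{a\ne i,j}\ell_a$. Any two of the lines $\ell_i=0$ meet, and no three do. In a linear relation between the limits, evaluation at $\ell_i=\ell_j=0$ shows that the $(i,j)$ coefficient is zero. Restriction to $\ell_i=0$ then shows the same for the diagonal coefficients. Thus (b) holds for small $\eta\ne0$.

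Choose a pencil near the first example that satisfies both conditions. Its spectrum is simple near $t=0$. Suppose that $C$ is symmetric and $v^\top Cv\equiv0$ on $[0,\tau]$. At the lowest eigenvalue, the adjugate is a multiple of $vv^\top$. So $\tr(C\adj(\lambda I-A(t)))$, which has degree less than $p$, has infinitely many common zeros with an irreducible polynomial of degree $p$. By B\'ezout's theorem it vanishes identically, and (b) gives $C=0$.
\end{IEEEproof}

\begin{theorem}[Arbitrary sign patterns]\label{thm:lower}
Let $2\le k\le n-1$. There are $N\ge(n^2-4)/32$ points $t_1<\dots<t_N$ in $[0,1]$ with the following property. For every $\epsilon\in\{\pm1\}^N$, there is a complete graph on $n$ vertices, with weights affine in $t$ and positive on $[0,1]$, whose Laplacian satisfies $\lambda_k(t_l)<\lambda_{k+1}(t_l)$ and
\[
\epsilon_l\,e_3^\top\Pi_k(t_l)(e_1-e_2)\ge\tfrac14,\qquad l=1,\dots,N .
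\]
\end{theorem}

\begin{IEEEproof}
Let $p=\lfloor\max(k,n-k+1)/2\rfloor\ge(n-2)/4$ and $N=p(p+1)/2$. Take the pencil of Lemma~\ref{lem:span}. Rescale $t$ so that on $[0,1]$ the projector $v(t)v(t)^\top$ stays within $1/20$ of its initial value in operator norm. Choose $t_1,\dots,t_N$ so that the matrices $v(t_l)v(t_l)^\top$ form a basis of the symmetric matrices.

Given $\epsilon$, there is a symmetric $C$ with $v(t_l)^\top Cv(t_l)=\epsilon_l$ for all $l$. Put
\[
X(t)=A(t)\oplus\big(A(t)+\eta C\big).
\]
At $t_l$, the lowest eigenvalue of the second block minus that of the first is $\eta\epsilon_l+O(\eta^2)$. For small $\eta>0$, the lowest eigenvalue of $X(t_l)$ is therefore simple. Its projector $E_l$ lies within $1/10$ of $w_{\epsilon_l}w_{\epsilon_l}^\top$, where $w_+=(v(0),0)$ and $w_-=(0,v(0))$.

Choose an isometry $U:\R^{2p}\to\one^\perp\subset\R^n$ with
\[
Uw_+=\frac{e_1-2e_2+e_3}{\sqrt6},\qquad Uw_-=\frac{e_1-e_3}{\sqrt2}.
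\]
The signal $x=e_1-e_2$ lies in the span of these two vectors, and $e_3^\top Uw_\pm w_\pm^\top U^\top x=\pm\frac12$. Hence
\begin{equation}\label{eq:margin}
\epsilon_l\,e_3^\top UE_lU^\top x\ge\tfrac12-\tfrac{\sqrt2}{10}>\tfrac14 .
\end{equation}

Suppose first that $2p\le n-k+1$. Let $Z$ be a constant symmetric matrix supported on the orthogonal complement of the range of $U$ in $\one^\perp$. On that subspace, give it $k-2$ eigenvalues below the spectra of all $X(t)$, $t\in[0,1]$, and place the others above them. For small $\kappa>0$, the matrix
\[
L(t)=nI-\one\one^\top+\kappa\big(UX(t)U^\top+Z\big)
\]
has zero row sums and negative off-diagonal entries on $[0,1]$. It is thus a Laplacian of the required kind. Its $k$ lowest modes at $t_l$ are $\one$, the $k-2$ low modes of $Z$, and the range of $UE_lU^\top$. So $\Pi_k(t_l)x=UE_lU^\top x$, and \eqref{eq:margin} applies.

Otherwise $2p\le k$. We then replace $X$ by $-X$ and give $Z$ exactly $k-2p$ low eigenvalues. Now $\Pi_k(t_l)x=x-UE_lU^\top x$. Since $e_3^\top x=0$, running the construction with $-\epsilon$ proves the claim.
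\end{IEEEproof}

\subsection{Locating the sign changes}
A bound on the number of sign changes does not by itself locate them, since a sign may flip on a very short interval. The proof of Theorem~\ref{thm:main}, however, yields a test that excludes such flips.

We count exact arithmetic operations and comparisons of real numbers, together with calls to an oracle that returns all eigenvalues of $S(t)$ for a given $t$. The \emph{grid} consists of the multiples of $2^{-B}$ in $[0,1]$.

Let $f=\tr(C\Pi_k)$. The vectors $\alpha_l$ from Lemma~\ref{lem:length} and the functions $\Gamma_j=|F_j|^2$ satisfy
\begin{equation}\label{eq:rec}
\begin{gathered}
\alpha_0=G^{-1}\gamma,\qquad\alpha_{l+1}=\alpha_l'+G^{-1}K\alpha_l,\\
\Gamma_j=\det\big[\alpha_l^\top G\alpha_{l'}\big]_{0\le l,l'<j}.
\end{gathered}
\end{equation}
By \eqref{eq:speed}, each $\sigma_j^2=\Gamma_{j-1}\Gamma_{j+1}/\Gamma_j^2$ is a rational function. If $\gamma\equiv0$, then $f\equiv0$, so we assume $r\ge1$.

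We call a closed interval $I$ of length $\ell$ \emph{tame} if $\Delta\Gamma_r\ne0$ on $I$ and $\ell\sigma_j<1$ on $I$ for all $j$. On a tame interval with left endpoint $t_0$, write $f=\langle c,Y\rangle$. Form $W_j$ and $u_j$ as in Lemma~\ref{lem:rolle} from the functions
\begin{equation}\label{eq:basis}
g_a=\langle Y^{(a-1)}(t_0),Y\rangle,\qquad a=1,\dots,r .
\end{equation}
These form a basis because $F_r(t_0)\neq0$. A closed subinterval of $I$ is \emph{settled} if each $u_j$ has the same sign at both of its endpoints.

\begin{algorithm}[t]
\caption{Exact search for sign changes}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE family $S$, matrix polynomial $C$, index $k$, depth $B$
\STATE compute $\Delta$, $\alpha_l$ and $\Gamma_j$ from \eqref{eq:rec}
\STATE starting from $[0,1]$, repeatedly bisect every interval that is longer than $2^{-B}$ and not tame
\FOR{each resulting tame interval $I$}
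\STATE fix the basis \eqref{eq:basis}
\STATE starting from $I$, repeatedly bisect every interval that is longer than $2^{-B}$ and not settled
\ENDFOR
\RETURN the endpoints of all resulting intervals
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact search]\label{thm:alg}
For any two consecutive points returned by Algorithm~\ref{alg:search}, either they are neighbors on the grid, or $\sign f$ is constant on the closed interval between them. The number of operations and oracle calls is polynomial in $n$, $m$, $\mu$ and $B$. For a statistic of $\Pi_k$ of order $q$, the same holds with $(n+1)^q$ in place of $n$.
\end{theorem}

\begin{IEEEproof}
\emph{Correctness.} On a tame interval, $F_j/|F_j|$ moves through an angle less than $1<\pi/2$. Hence $W_j=\langle F_j(t_0),F_j\rangle>0$ there. Consider a settled subinterval, and suppose that $\sign u_j$ is constant on it, as is the case for $u_r\equiv0$. By \eqref{eq:jacobi}, the function $u_{j-1}/W_j$ is monotone. It has equal signs at the endpoints, so its sign is constant. Downward induction reaches $u_0=f$.

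\emph{Cost of the tests.} The number $s$ is the rank over $\R(t)$ of the Hankel matrix $[\tr S^{a+b}]_{0\le a,b<n}$. The vector $\alpha_l$ has denominator $\Delta^{l+1}$. So all functions in \eqref{eq:rec} have polynomially bounded degree, and they are computed in polynomially many operations. This also determines $r$, the largest $j$ with $\Gamma_j\not\equiv0$. Tameness is decided by Sturm sequences.

To evaluate $u_j(t)$, we use $Y^{(l)}(t)=\Psi(t)\alpha_l(t)$, which takes one oracle call. The branches are identified by their order, because a tame interval contains no crossing. The factors $\sqrt{n_i}$ occur only squared in the resulting inner products.

\emph{Number of tests.} A dyadic interval of length $\ell$ can fail to be tame in three ways:
\begin{itemize}
\item it contains a zero of $\Delta\Gamma_r$;
\item it contains a zero of some $\ell^2\sigma_j^2-1$;
\item some $\ell\sigma_j$ exceeds $1$ on the whole interval.
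\end{itemize}
The rational function $\ell^2\sigma_j^2-1$ is not identically zero, because $\sigma_j$ is integrable on $\R$. The first two cases therefore concern polynomially many intervals of length $\ell$. For each $j$, the third concerns at most $\int\sigma_j\le\pi j\beta$ of them.

On a tame interval, \eqref{eq:rolle} shows that each $u_j\not\equiv0$ has fewer than $r$ zeros. Every unsettled subinterval contains one of these zeros. So at most $2r^2$ dyadic subintervals of each length are unsettled. There are $B+1$ lengths, and the total cost is polynomial.

For order $q$, apply the algorithm to the family $T$ from the proof of Theorem~\ref{thm:main}. Its eigenvalues and its selected branches are read off from the eigenvalues of $S$.
\end{IEEEproof}

\begin{remark}[Model of computation]
Theorem~\ref{thm:alg} is a statement about exact arithmetic. It does not bound bit complexity, and we do not claim that the procedure is competitive in floating point.
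\end{remark}

\section{Application I: Normalization and Similarity Correction}
\label{sec:norm}

Several common shift operators have the form
\begin{equation}\label{eq:norm}
S=D^{-1/2}AD^{-1/2},\qquad D=\diag(d_1,\dots,d_n),
\end{equation}
where $A(t)$ is symmetric and both $A(t)$ and $D(t)$ are polynomial. One example is the normalized Laplacian of a graph with polynomial weights. Another is the adjacency matrix after the cosine similarity correction of \cite{source}, when the features $x_a(t)$ are polynomial. In that case $A_{ab}=w_{ab}x_a^\top x_b$ and $d_a=\|x_a\|^2$. The $n$ square roots in \eqref{eq:norm} can generate a field of degree $2^n$, but they can be realized as additional branches.

\begin{proposition}\label{prop:norm}
Let $A$ and $D$ in \eqref{eq:norm} have degree at most $m$, with all $d_a>0$ on $[0,1]$. For any fixed $k$, taps $h\in\R^M$ and signal $x$, each entry of $H(t)x$ has at most $(mnM)^{O(1)}$ breakpoints in $[0,1]$.
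\end{proposition}

\begin{IEEEproof}
Substitute $t=\tau^2/(1+\tau^2)$, and multiply $A$ and $D$ by $(1+\tau^2)^m$. This leaves $S$ unchanged and makes each $d_a$ a positive polynomial on $\R$. Write $d_a=p_a^2+q_a^2$ with real polynomials. Let $R$ be the $2n\times n$ matrix that stacks $\diag(p_a)$ on $\diag(q_a)$. Then $U=RD^{-1/2}$ has orthonormal columns.

Choose a constant $\omega$ that is not a branch of the analytic family $S$, and put
\begin{align*}
S_0&=USU^\top+\omega(I-UU^\top)\\
&=RD^{-1}AD^{-1}R^\top+\omega(I-RD^{-1}R^\top).
\end{align*}
Then $(\det D)^2S_0$ is a polynomial family of degree $O(mn)$, and $Q_0=U\Pi_kU^\top$ is a spectral selection of it. Moreover,
\[
H=D^{-1/2}R^\top Q_0\,h(S_0)\,RD^{-1/2}.
\]

The matrix $Z_a=\left(\begin{smallmatrix}p_a&q_a\\q_a&-p_a\end{smallmatrix}\right)$ has eigenvalues $\pm\sqrt{d_a}$. If $Q_a$ is the projector of the positive one, then $d_a^{-1/2}=\tr(Z_aQ_a)/d_a$. Form the direct sum of $(\det D)^2S_0$ and the blocks $Z_a+\omega_aI$, with constants chosen so that no two blocks share a branch. This family has size $4n$, and $Q_0\oplus\dots\oplus Q_n$ is a spectral selection of it.

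After multiplication by the positive factor $(\det D)^{2M}$, each entry of $Hx$ is a statistic of this selection of order $3$ and degree $O(mnM)$. Theorem~\ref{thm:main} applies, and $\tau\in[0,\infty)$ corresponds monotonically to $t\in[0,1)$.
\end{IEEEproof}

\section{Application II: Dot Product Graphs and Parameter Selection}
\label{sec:dpg}

\subsection{Dot product graphs}
Given symmetric latent similarities $s_{ab}$, the dot product graph of \cite{source} has weights $\max\{s_{ab}-t,0\}$, where $t$ is the threshold. Its Laplacian is affine between consecutive values of $s_{ab}$.

More generally, we consider \emph{piecewise polynomial families}. Their parameter range is partitioned into $\nu$ intervals, on each of which $S$ agrees with a polynomial family of size $n$ and degree $m$. For dot product graphs, $m=1$ and $\nu\le\binom n2+1$.

\subsection{Classification and validation}
Let the signal $x$ contain the training labels, with zeros elsewhere. The predicted labeling is
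\[
y(t,k,h)=\sign\big(\Pi_k(t)\,h(S(t))\,x\big).
\]
We count the labelings for all taps at once. The result therefore applies whether the taps are fixed, refitted or interpolated.

\begin{theorem}[Validation]\label{thm:val}
For a piecewise polynomial family and a fixed signal $x$, the number of labelings $y(t,k,h)$ over all $t$, $k$ and $h\in\R^M$ is at most
\[
\mathcal N=5\nu m(n+1)^{7M+1}.
\]
Let $v$ validation vertices be drawn uniformly without replacement from the set $\mathcal U$ of vertices with no training label. With probability at least $1-\delta$, the following holds for every set of candidates $(t,k,h)$. A candidate with the least validation error has an error rate on $\mathcal U$ within
\[
\sqrt{2\log(2\mathcal N/\delta)/v}
\]
of that of the best candidate.
\end{theorem}

\begin{IEEEproof}
Fix $k$ and a piece. Let $Z(t)$ be the $n\times M$ matrix with columns $\Pi_kS^lx$, $0\le l<M$. For a real matrix with independent columns, the signs of the maximal minors determine the sign vectors of its column space \cite[Section~3.5]{bjorner}. The vanishing pattern of all minors of $Z$ identifies a maximal independent set of columns. Hence the signs of all minors of $Z(t)$ determine the set $\{\sign Z(t)h:h\in\R^M\}$.

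There are at most $\binom{n+M}M\le(n+1)^M$ minors. Each is a statistic of order $M$ and degree $mM^2$, so by Theorem~\ref{thm:main} it has at most $2m(n+1)^{4M}$ breakpoints. The piece thus splits into at most $5m(n+1)^{5M}$ points and intervals, on each of which the set of labelings is constant.

That set corresponds to the faces of an arrangement of at most $n$ hyperplanes in $\R^M$. Its size is at most $\sum_{i\le M}2^i\binom ni\le(n+1)^{2M}$. Summing over $k$ and the pieces gives $\mathcal N$.

By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the two error rates of a fixed labeling differ by more than $\varepsilon$ with probability at most $2e^{-2v\varepsilon^2}$. We take a union bound with $\varepsilon^2=\log(2\mathcal N/\delta)/(2v)$. Outside the exceptional event, the selected candidate loses at most $2\varepsilon$.
\end{IEEEproof}

For dot product graphs, the excess error is of order
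\[
\sqrt{(M\log n+\log(1/\delta))/v}.
\]
For fixed $M$ and $\delta$, it tends to zero as soon as $v/\log n\to\infty$. The count by elimination would put $\log\binom nk$ under the root. At $k=n/10$ this is proportional to $n$, and the resulting bound would not tend to zero for any $v\le n$.

\begin{remark}[Exact selection]
Suppose that $k$ and the taps are fixed. For each piece, run Algorithm~\ref{alg:search} for every vertex. Keep the returned points that lie in the piece, and add its first and last grid points. Every labeling that occurs on the grid occurs at one of these points. Allowing full eigendecompositions there, we find the global minimum of the validation error on the grid at a cost polynomial in $n,m,\nu,M,B$.

Now let the taps be refitted at each $t$ by ridge regression, as in \cite{source}. Then $h=(\widetilde Z^\top\widetilde Z+\alpha I)^{-1}\widetilde Z^\top\one$, where $\alpha>0$ and the design matrix $\widetilde Z$ is linear in $\Pi_k$. Multiplying an output by $\det(\widetilde Z^\top\widetilde Z+\alpha I)>0$ gives a statistic of order $2M$ and degree $O(mM^2)$. The search therefore remains polynomial for every fixed $M$.
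\end{remark}

\subsection{Tuning across instances}
One may also learn a single parameter from a sample of problems \cite{balcan}. An \emph{instance} consists of a piecewise polynomial family on $[0,1]$, a signal, fixed taps and a set of labeled test vertices. Its loss at $t$ is the test error rate. The \emph{pseudo-dimension} is the largest $d$ for which there are $d$ instances and $d$ thresholds such that, as $t$ varies, the losses realize all $2^d$ patterns of exceeding the thresholds.

\begin{proposition}\label{prop:pdim}
Fix $2\le k\le n-1$. For instances of size $n$ with at most $\nu$ pieces, degree $m$ and $M$ taps, the pseudo-dimension is $O(\log(n\nu mM))$. It is at least $2\log_2n-O(1)$ already for Laplacians with $\nu=m=M=1$.
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:output} and Theorem~\ref{thm:main}, the loss of an instance is locally constant off at most $\Lambda=\nu(1+mn^5+mMn^3)$ points. So $d$ instances realize at most $2d\Lambda+1$ patterns, and $2^d\le2d\Lambda+1$ gives $d=O(\log\Lambda)$.

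For the lower bound, use Theorem~\ref{thm:lower} with $d=\lfloor\log_2N\rfloor$. Take $x=e_1-e_2$, $h_0=1$, and vertex $3$ with label $+1$ as the test set. In instance $i$, let $\epsilon_l$ encode the $i$-th binary digit of $l-1$. The points $t_1,\dots,t_{2^d}$ then realize all patterns.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

Along a symmetric polynomial family in one parameter, the output of a low-pass filter has polynomially many sign changes, although its algebraic degree can be exponential. For ideal filters on affine Laplacian families with $2\le k\le n-1$, the worst case lies between $\Omega(n^2)$ and $n^4$ (Theorems~\ref{thm:main} and \ref{thm:lower}). This gives an exact search procedure in real arithmetic (Theorem~\ref{thm:alg}) and a guarantee for validation that does not depend on $k$ (Theorem~\ref{thm:val}).

Three questions are left open. The first is the exact exponent between $2$ and $4$. The second is the case of several graph parameters, where the use of Rolle's theorem has no direct counterpart. The third concerns statistics whose order grows with $k$, for which Theorem~\ref{thm:main} is exponential. One example is $\det(V_\bullet^\top\Pi_k(t)V_\bullet)$ for a fixed orthonormal $k$-frame $V_\bullet$. Its zeros are the parameters at which the normal coordinates used in \cite{source} break down.

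\end{document}
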